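\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Secret Sharing with Many Readers:\\ A Square-Root Law for Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret sharing with a dealer, $n$ passive storage nodes, and $m$ non-colluding users, each of which sees a fixed subset of the nodes. In the model of Soleymani and Mahdavifar every secret has one reader. Here a secret may have any set of readers, and it must be perfectly hidden from each of the other users. The \emph{storage overhead} is the total amount of stored data divided by the length of the secret. Suppose that all users see the same number of nodes, and that each reader sees at least $\Delta$ nodes that any given non-reader does not. For long secrets, we construct a linear protocol in which each node stores at most $\sqrt{3n}/\Delta$ times the length of the secret, regardless of the number of readers. For $\Delta\geq\delta n$ with $\delta$ fixed, the storage overhead is $O(\sqrt n)$. We prove that this order is optimal in the worst case for every fixed $0<\delta\leq 1/160$: some instances force overhead $\Omega(\sqrt n)$ on all protocols, linear or not, although their cut-set bound is a constant. We then design access structures that support all reader sets. Let $k$ be the least integer with $\binom nk\geq m$. If $m\leq 2^{\rho n}$ for a fixed $\rho<1$, then one access structure supports every reader set with overhead $O(\sqrt k)$, for long secrets over fields of odd characteristic. This gives overhead $O(\sqrt{\log m})$ with $O(\log m)$ nodes, and constant overhead with $m^{\epsilon}$ nodes. When $m$ is within a polynomial factor of $2^n$, every access structure has a reader set that requires overhead $\Omega(n)$.
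\end{abstract}

\begin{IEEEkeywords}
Secret sharing, distributed storage, access control, storage overhead
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{secret} sharing scheme \cite{shamir,blakley} splits a secret into shares so that prescribed sets of shares determine it and other sets reveal nothing about it. Soleymani and Mahdavifar \cite{SM} used such schemes to enforce access control in a storage system. A dealer writes data to $n$ nodes, each user can read a fixed subset of the nodes, and each user must learn its own secret and no other. The nodes take no decisions, so all protection comes from the encoding. They showed that $n$ nodes can serve as many as $\binom{n}{\lfloor n/2\rfloor}$ users, and they asked how much storage and communication this takes. For a given access structure, the storage problem has since been solved under both weak and perfect secrecy \cite{KMM,WLK}. In both cases the cut-set bounds are tight.

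These results depend on each secret having exactly one reader. A file in a storage system usually has a list of readers, and the list may contain any number of the exponentially many users. Storing one copy per reader is then out of the question. In this paper, we ask how much storage an arbitrary list of readers requires. We find that the cut-set bounds are far from tight, and that the worst-case cost grows as the square root of the number of nodes when readers and non-readers are well separated.

\subsection{System model}

There are $n$ storage nodes and $m$ users, and $[n]=\{1,\dots,n\}$. As in \cite{SM}, we assume the following.
\begin{enumerate}
\item[a)] User $j$ sees all the data in the nodes of its \emph{access set} $A_j\subseteq[n]$. The access sets are distinct, and $\sA=\{A_j:j\in[m]\}$ is the \emph{access structure}. It is \emph{$w$-uniform}, or just \emph{uniform}, if $|A_j|=w$ for all $j$.
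\item[b)] The nodes only store data, and the users do not collude.
\item[c)] The dealer can write to every node and has private randomness.
\end{enumerate}
The secret $s$ is uniform on $\F_q^L$. It comes with a \emph{reader set} $R$, which is a nonempty proper subset of $[m]$.

\begin{definition}\label{def:dssp}
A \emph{distributed secret sharing protocol} (DSSP) for $(\sA,R)$ is a randomized map from $s$ to $(y_1,\dots,y_n)$, where $y_i\in\F_q^{\ell_i}$ is stored in node $i$. Writing $y_X=(y_i)_{i\in X}$, we require:
\begin{enumerate}
\item[i)] \emph{Correctness:} for each $j\in R$, the secret is a function of $y_{A_j}$.
\item[ii)] \emph{Perfect secrecy:} for each $j\notin R$, the vector $y_{A_j}$ is independent of the secret.
\end{enumerate}
The DSSP is \emph{linear} if the stored data is a linear function of $s$ and of independent uniform field elements. Its \emph{storage overhead} is $\SO=\frac1L\sum_{i=1}^n\ell_i$.
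\end{definition}

Several secrets with different reader sets can be encoded with independent randomness. A user then learns nothing about the collection of secrets it may not read, even given those it may read. Hence our upper bounds apply to any number of secrets. They also bound the normalized download of each reader, since no reader downloads more than is stored. Unlike \cite{SM}, we allow the length $L$ to be large.

The \emph{distance} of $(\sA,R)$ is the minimum of $|A_j\setminus A_l|$ over $j\in R$ and $l\notin R$. For such $j$ and $l$, and with entropies in base $q$, every DSSP satisfies the \emph{cut-set bound} \cite[Lemma 1]{WLK}
\begin{equation}\label{eq:cut}
L=I\bigl(s;y_{A_j\setminus A_l}\mid y_{A_l}\bigr)\leq\sum_{i\in A_j\setminus A_l}\ell_i .
\end{equation}
At distance $\delta n$, all these inequalities hold for equal node sizes with $\SO=1/\delta$.

\subsection{Main Results}

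We first give a protocol for every uniform access structure and every reader set. If the distance is at least $\Delta$, each node stores at most $\sqrt{3n}/\Delta$ symbols per symbol of the secret (Theorem~\ref{thm:upper}). The protocol is linear, works over every finite field, and uses secrets of length $2^{O(n\log n)}$. Each share is the restriction of a multivariate polynomial to a coordinate hyperplane.

We then prove a matching lower bound at linear distance. For fixed $0<\delta\leq1/160$ and all large $n$, the worst-case optimal overhead over uniform instances of distance at least $\delta n$ lies between
\[
\sqrt n/9\qquad\text{and}\qquad\sqrt{3n}/\delta
\]
(Theorem~\ref{thm:tight}). The lower bound holds for all protocols and all secret lengths.

Finally, we choose the access structure from $n$ and $m$ alone, before the reader set is known. Let $k$ be the least integer with $\binom nk\geq m$. When $m=\binom nk$, this is the storage overhead of the perfectly secure single-reader protocol of \cite{SM}. We obtain overhead $O(\sqrt k)$ for every reader set, provided that $m\leq2^{\rho n}$ for a fixed $\rho<1$, the field has odd characteristic, and the secret is long (Theorem~\ref{thm:design}). In particular, for polynomially many users, arbitrary access control costs only a constant factor in storage. Some restriction on $m$ is necessary, as shown in Appendix~B. We do not claim that $\sqrt k$ is the optimal order for this design problem when $k$ is unbounded.

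\subsection{Replicated Sharing and Related Works}

The replicated scheme of Ito, Saito, and Nishizeki \cite{ISN} gives a DSSP whenever the distance is positive. The secret is written as a sum of random terms, one for each non-reader $l$, and the term of $l$ is stored in all nodes outside $A_l$. The overhead can be exponential in $n$. Our protocol can be viewed as many copies of this scheme, placed at the points of a lattice so that neighboring copies reuse each other's terms.

The single-reader model is studied further in \cite{KMM,WLK,CAKL}. Li and Sun \cite{LS} allow several readers when each user sees two nodes, and they characterize the instances that attain certain extremal rates.

The closest earlier results concern long secrets and access structures that are arbitrary on the sets of one size $w$, known as slices. Applebaum and Arkis \cite{AA} obtained shares whose size, relative to the secret, depends only on $w$. Applebaum \emph{et al.} \cite{ABFNP} reduced this ratio to $O(w^2)$, and Beimel \emph{et al.} \cite{BFLN} studied $w$ close to $n$. Applebaum and Arkis also gave multi-server conditional disclosure of secrets at a constant rate per server. Using $\lceil\log_2m\rceil$ servers with one-bit inputs, and storing the two possible messages of each server in two nodes, this supports every reader set with overhead $O(\log m)$. We know of no better earlier bound for a number of nodes that is polynomial in $m$. In these results the guaranteed share size is at least the length of the secret, whereas our shares are a vanishing fraction of it once $\Delta\gg\sqrt n$.

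Lower bounds on share sizes from Shannon inequalities include those of Csirmaz \cite{Cs} and Williamson \cite{Wi}. Their arguments compare authorized and unauthorized sets that are close to each other. Our lower bound also uses only Shannon inequalities, but no such close pairs are available to it.

We borrow four ideas. The rank estimate in Lemma~\ref{lem:rank} is the kind of degree count used to bound Hilbert--Kunz functions of hypersurfaces \cite{BC}. One encoding matrix is chosen for all readers as in linear multicast \cite{JSC}. Lemma~\ref{lem:cover} is a case of soft covering \cite{Wy}. Indexing data by all Boolean functions, as in Lemma~\ref{lem:emulate}, comes from Potechin \cite{Po} and from \cite{AA}.

\section{DSSP with Square-Root Storage Overhead}\label{sec:upper}

In this section, the dealer fills an array whose cells are lattice points, and each node stores part of the array. The cells that a user cannot see will form a translate of one fixed set. We describe the protocol in general terms, since it is used again in Section~\ref{sec:design}.

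\begin{definition}\label{def:shift}
A \emph{shift system} for $\sA$ consists of finite nonempty sets $Q,\Omega\subset\Z^d$, a subset $\Omega_i\subseteq\Omega$ for each node $i$, and distinct vectors $u_1,\dots,u_m\in\Z^d$ of equal Euclidean norm, such that
\begin{equation}\label{eq:shift}
Q+u_j\subseteq\Omega
\quad\text{and}\quad
\bigcup_{i\in A_j}\Omega_i=\Omega\setminus(Q+u_j)
\qquad\text{for all }j\in[m].
\end{equation}
The \emph{$j$-height} of a point $v$ is $\ip{u_j}{v}$.
\end{definition}

Fix a shift system and a reader set $R$. Let $\Delta$ be a positive integer with
\begin{equation}\label{eq:gap}
\ip{u_j}{u_j-u_l}\geq\Delta\qquad\text{for all }j\in R,\ l\notin R.
\end{equation}
Suppose that, for every $j$, the $j$-height of a uniform point of $Q$ has variance at most $\sigma^2$. Put
\begin{equation}\label{eq:L}
L=\left\lceil\frac{\Delta\,|Q|}{\sqrt{12\sigma^2+\Delta^2}}\right\rceil .
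\end{equation}
Define a linear map $T:\F_q^{\Omega}\to\F_q^{Q}$ by summing over the non-readers:
\[
(Tf)(v)=\sum_{l\notin R}f(v+u_l),\qquad v\in Q.
\]
Let $J_j:\F_q^Q\to\F_q^\Omega$ translate an array by $u_j$ and extend it by zeros. By \eqref{eq:shift}, the image of $J_j$ consists of the arrays that vanish on all cells seen by user $j$. Let $M_j=TJ_j$, a linear operator on $\F_q^Q$.

\begin{lemma}\label{lem:rank}
If $j\notin R$, then $M_j$ is invertible. If $j\in R$, then $\im M_j$ has codimension at least $L$.
\end{lemma}

\begin{IEEEproof}
For $v\in Q$, let $[v]\in\F_q^Q$ be the corresponding unit vector, and put $[v]=0$ for $v\notin Q$. Then
\begin{equation}\label{eq:M}
M_j[v]=\sum_{l\notin R}[v+u_j-u_l],\qquad v\in Q.
\end{equation}
Since the norms are equal, adding $u_j-u_l$ raises the $j$-height by $\ip{u_j}{u_j-u_l}=\frac12\|u_j-u_l\|^2$. This is positive for $l\neq j$.

If $j\notin R$, the term $l=j$ in \eqref{eq:M} is $[v]$, and all other terms have larger $j$-height. Thus $M_j$ is triangular with unit diagonal when $Q$ is ordered by $j$-height.

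Now let $j\in R$. Let $V_\tau$ be the span of the vectors $[v]$ with $j$-height at least $\tau$. By \eqref{eq:gap}, $M_j$ maps $V_\tau$ into $V_{\tau+\Delta}$. Hence, for every integer $\tau$,
\[
\dim\ker M_j\geq\dim V_\tau-\dim V_{\tau+\Delta}
=\bigl|\{v\in Q:\tau\leq\ip{u_j}{v}<\tau+\Delta\}\bigr| .
\]
By Lemma~\ref{lem:window} in Appendix~A, the right side is at least $L$ for some $\tau$. The codimension of the image equals the dimension of the kernel.
\end{IEEEproof}

\begin{lemma}\label{lem:protocol}
If $q\geq m$, there is a linear DSSP for $(\sA,R)$ with $\ell_i=|\Omega_i|$ and with the secret length $L$ given in \eqref{eq:L}.
\end{lemma}

\begin{IEEEproof}
We first choose a linear map $G:\F_q^L\to\F_q^Q$ whose columns are linearly independent modulo $\im M_j$ for every $j\in R$. Suppose that fewer than $L$ columns have been chosen. By Lemma~\ref{lem:rank}, for each $j\in R$ these columns and $\im M_j$ span a proper subspace. The union of these subspaces has at most $|R|q^{|Q|-1}<q^{|Q|}$ elements. Any vector outside the union can be the next column.

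The map $T$ is onto, because $M_l$ is invertible for a non-reader $l$. The dealer picks $f\in\F_q^\Omega$ uniformly among the solutions of
\[
Tf=Gs,
\]
and stores the restriction of $f$ to $\Omega_i$ in node $i$. This encoding is linear, since $f$ is a fixed linear function of $s$ plus a uniform element of $\ker T$.

A reader $j$ knows the array $f_0$ obtained from $f$ by setting the cells of $Q+u_j$ to zero. Since $f-f_0\in\im J_j$, we have $Gs\equiv Tf_0$ modulo $\im M_j$. By the choice of $G$, this determines $s$.

Let $j\notin R$, and let $s,s'$ be two values of the secret. The translation
\[
f\mapsto f+J_jM_j^{-1}G(s'-s)
\]
is a bijection from the solutions for $s$ to the solutions for $s'$. It changes no cell seen by user $j$. Hence $y_{A_j}$ has the same distribution for both values.
\end{IEEEproof}

The condition $q\geq m$ does not affect the storage overhead. A linear DSSP over $\F_{q^t}$ is also a linear DSSP over $\F_q$, with $L$ and all $\ell_i$ multiplied by $t$.

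Now let $\sA$ be $w$-uniform. For an integer $D\geq0$, take
\begin{equation}\label{eq:simplex}
Q=\Bigl\{v\in\Z_{\geq0}^n:\sum_iv_i=D\Bigr\},\qquad
\Omega=\Bigl\{v\in\Z_{\geq0}^n:\sum_iv_i=D+w\Bigr\},\qquad
\Omega_i=\{v\in\Omega:v_i=0\},
\end{equation}
and let $u_j$ be the indicator vector of $A_j$. A point $v\in\Omega$ lies in $Q+u_j$ exactly when $v_i\geq1$ for all $i\in A_j$. So this is a shift system, and $\ip{u_j}{u_j-u_l}=|A_j\setminus A_l|$. The array $f$ lists the coefficients of a homogeneous polynomial of degree $D+w$ in $x_1,\dots,x_n$, and node $i$ stores its restriction to $x_i=0$. For $D=0$ this is replicated sharing, apart from unused coefficients. For large $D$, most coefficients are not stored anywhere.

\begin{exmp}\label{ex:small}
Let $n=4$, $w=2$, and $D=1$. The readers have access sets $\{1,3\},\{1,4\},\{2,4\}$, and the non-readers have access sets $\{1,2\},\{2,3\},\{3,4\}$. Write $f_{abc}$ for the coefficient of $x_ax_bx_c$. For a secret $(s_1,s_2)$, the dealer picks a uniform solution of
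\begin{align*}
f_{112}+f_{123}+f_{134}&=s_1,& f_{123}+f_{233}+f_{334}&=s_2,\\
f_{122}+f_{223}+f_{234}&=s_1,& f_{124}+f_{234}+f_{344}&=s_2 .
\end{align*}
Table~\ref{tab:small} shows where these coefficients are stored. Each reader sees all terms of one equation for $s_1$ and one equation for $s_2$. The non-reader $\{1,2\}$ misses $f_{112},f_{122},f_{123},f_{124}$, and changing these four coefficients can produce any right-hand side. The other two non-readers are similar.

\begin{table}[h]
\centering
\begin{tabular}{||c|l||}
\hline
Node 1 & $f_{223},\ f_{233},\ f_{234},\ f_{334},\ f_{344}$\\ \hline
Node 2 & $f_{134},\ f_{334},\ f_{344}$\\ \hline
Node 3 & $f_{112},\ f_{122},\ f_{124}$\\ \hline
Node 4 & $f_{112},\ f_{122},\ f_{123},\ f_{223},\ f_{233}$\\ \hline
\end{tabular}
\caption{Storage Profile in Example \ref{ex:small}}
\label{tab:small}
\end{table}
\end{exmp}

Taking $D$ large gives the main result of this section.

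\begin{theorem}\label{thm:upper}
Let $\sA$ be $w$-uniform, and let $(\sA,R)$ have distance at least $\Delta$, a positive integer. Over every finite field there is a linear DSSP for $(\sA,R)$ with
\[
\frac{\ell_i}{L}\leq\frac1\Delta\sqrt{\frac{12\,w(n-w)}{n}}\leq\frac{\sqrt{3n}}{\Delta}
\qquad\text{for all }i\in[n].
\]
The secret length depends only on $n,w,\Delta$ and is $2^{O(n\log n)}$.
\end{theorem}

\begin{IEEEproof}
There are at least two distinct $w$-sets, so $n\geq2$ and $\Delta\leq\min\{w,n-w\}$. Put $\nu=w(n-w)/n$, so that $\Delta^2\leq n\nu$. Use \eqref{eq:simplex} with $D=n^3$. Counting compositions gives
\begin{equation}\label{eq:facet}
\frac{|\Omega_i|}{|Q|}=\frac{\binom{D+w+n-2}{n-2}}{\binom{D+n-1}{n-1}}
=\frac{n-1}{D+n-1}\prod_{t=1}^{n-2}\Bigl(1+\frac{w}{D+t}\Bigr)
\leq\frac{(n-1)e^{1/n}}{D+n-1}\leq\frac{n}{D+n-1}.
\end{equation}
The sum of $w$ coordinates of a uniform point of $Q$ is beta-binomial with parameters $(D,w,n-w)$. Its variance is
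\[
\sigma^2=\frac{D(D+n)\,\nu}{n(n+1)} .
\]
We have $D(D+n)\leq(D+n-1)^2$ and $n/12\leq(D+n-1)^2/(n^2(n+1))$. Therefore
\begin{equation}\label{eq:var}
12\sigma^2+\Delta^2\leq12\nu\Bigl(\frac{(D+n-1)^2}{n(n+1)}+\frac n{12}\Bigr)\leq12\nu\,\frac{(D+n-1)^2}{n^2}.
\end{equation}
Apply Lemma~\ref{lem:protocol} over $\F_{q^n}$, which has at least $2^n\geq m$ elements. By \eqref{eq:L}, \eqref{eq:facet}, and \eqref{eq:var}, we get $\ell_i/L\leq\sqrt{12\nu}/\Delta$. The second inequality of the theorem follows from $\nu\leq n/4$. The secret consists of at most $n|Q|\leq n(n^3+1)^{n-1}$ symbols of $\F_q$.
\end{IEEEproof}

\section{Optimality of the Square-Root Storage Overhead}\label{sec:lower}

At distance $\delta n$, Theorem~\ref{thm:upper} gives $\SO\leq\sqrt{3n}/\delta$, while the cut-set bound allows $1/\delta$. In this section, we show that the factor $\sqrt n$ is necessary.

The idea is to construct three random sets of nodes, $X_0$, $X_1$, and $X_2$. The first and the last are nearly uniform, while $X_1$ is confined to an exponentially small family. Yet the mean of every submodular function at $X_1$ lies between its means at $X_0$ and $X_2$. Entropy is submodular, so a protocol with small storage cannot treat $X_1$ and a uniform set very differently.

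Let $n$ be large, put $N=4\lfloor n/8\rfloor$, and fix disjoint $N$-subsets $P,P'$ of $[n]$. Let $\sU$ be the family of subsets of $P\cup P'$ with exactly $N/2$ elements in each part, and let $U$ be uniform on $\sU$. Given a perfect matching $\mu$ of one part, we use three kinds of random subsets of that part. In each kind, the pairs of $\mu$ are treated independently.
\begin{itemize}
\item A \emph{$\mu$-split} set contains exactly one element of each pair, chosen uniformly.
\item A \emph{$\mu$-joined} set contains both elements of a pair or neither, each with probability $1/2$.
\item A \emph{free} set is a uniform subset of the part.
\end{itemize}

\begin{lemma}\label{lem:cover}
Let $K=2^{3N/4}$ and let $t$ be uniform on $[K]$. There are perfect matchings $\mu_1,\dots,\mu_K$ of $P$ such that the law of a $\mu_t$-split set is within $\ell_1$-distance $2^{-N/8}$ of the law of a split set for a uniformly random matching. There are also perfect matchings $\mu'_1,\dots,\mu'_K$ of $P'$ with the same property for joined sets.
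\end{lemma}

\begin{IEEEproof}
Let $p_\mu$ be the law of a $\mu$-split set. It is uniform on $2^{N/2}$ sets, so $\|p_\mu\|_2^2=2^{-N/2}$. Let $\bar p$ be its average over all matchings. For independent uniform matchings $\mu_1,\dots,\mu_K$,
\[
\E\,\Bigl\|\frac1K\sum_{t}p_{\mu_t}-\bar p\Bigr\|_1^2
\leq2^N\,\E\,\Bigl\|\frac1K\sum_{t}p_{\mu_t}-\bar p\Bigr\|_2^2
\leq\frac{2^{N/2}}{K}=2^{-N/4}.
\]
Some choice of the matchings attains this bound. A $\mu$-joined set is also uniform on $2^{N/2}$ sets, so the same argument applies to it.
\end{IEEEproof}

Fix these matchings. Draw $t$ uniformly from $[K]$ and, given $t$, draw the two parts of each of the following sets independently:
\[
\begin{array}{c|cc}
 & \text{part in }P & \text{part in }P'\\ \hline
X_0 & \mu_t\text{-split} & \text{free}\\
X_1 & \mu_t\text{-split} & \mu'_t\text{-joined}\\
X_2 & \text{free} & \mu'_t\text{-joined}
\end{array}
\]
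Both parts of $X_1$ use the same index $t$. Hence the support $\sS$ of $X_1$ satisfies
\begin{equation}\label{eq:support}
|\sS|\leq K\cdot2^{N}=2^{7N/4}.
\end{equation}
For $X\subseteq P\cup P'$, let $\bal(X)$ be the random member of $\sU$ obtained as follows. From a part with $N/2+a$ elements, where $a>0$, delete $a$ uniformly chosen elements. To a part with $N/2-a$ elements, add $a$ uniformly chosen missing elements.

\begin{lemma}\label{lem:sandwich}
Let $c_1,\dots,c_n\geq0$ have sum $C$. Let $g:2^{[n]}\to[0,C]$ be submodular, and suppose that adding an element $i$ to a set changes $g$ by at most $c_i$. Then
\[
\bigl|\E\,g(\bal(X_1))-\E\,g(U)\bigr|\leq C\bigl(2\sqrt{2/N}+2^{-N/8}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
For distinct $i,i'\notin X$, submodularity gives
\[
g(X\cup\{i\})+g(X\cup\{i'\})\geq g(X)+g(X\cup\{i,i'\}).
\]
So, with all other elements fixed, the mean of $g$ for a split pair is at least its mean for a joined pair. The mean for a free pair is the average of the two. Conditioning on $t$ and changing one pair at a time, we obtain
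\begin{equation}\label{eq:chain}
\E\,g(X_0)\geq\E\,g(X_1)\geq\E\,g(X_2).
\end{equation}

The size of a split, free, or joined set has mean $N/2$, and its variance is $0$, $N/4$, or $N/2$, respectively. If the size of a part differs from $N/2$ by $a$, then $\bal$ adds or deletes any given element of that part with probability at most $2a/N$. Since $\E\,a\leq\sqrt{N/2}$, every random set $X$ whose parts are of these kinds, for fixed or random matchings, satisfies
\begin{equation}\label{eq:bal}
\bigl|\E\,g(X)-\E\,g(\bal(X))\bigr|\leq C\sqrt{2/N}.
\end{equation}

Define $\bar X_0$ and $\bar X_2$ like $X_0$ and $X_2$, but with a uniformly random matching. Each of $X_0$ and $X_2$ depends on $t$ in only one part. By Lemma~\ref{lem:cover}, passing to $\bar X_0$ or $\bar X_2$ therefore changes the mean of $g$ by at most $C2^{-N/8}$. The laws of $\bar X_0$ and $\bar X_2$ are invariant under all permutations of $P$ and of $P'$. Hence $\bal(\bar X_0)$ and $\bal(\bar X_2)$ are uniform on $\sU$.

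By \eqref{eq:bal}, both ends of \eqref{eq:chain} are thus within $C(\sqrt{2/N}+2^{-N/8})$ of $\E\,g(U)$. The same then holds for the middle term. Applying \eqref{eq:bal} to $X_1$ completes the proof.
\end{IEEEproof}

For each pair $(\sA,R)$, consider the infimum of $\SO$ over all DSSPs, all fields, and all secret lengths. Let $\SO_\delta(n)$ be the maximum of this infimum over all pairs on $n$ nodes for which $\sA$ is uniform and the distance is at least $\delta n$.

\begin{theorem}\label{thm:tight}
For $0<\delta\leq1/160$ and all sufficiently large $n$,
\[
\frac{\sqrt n}{9}\leq\SO_\delta(n)\leq\frac{\sqrt{3n}}{\delta}.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper} with $\Delta=\lceil\delta n\rceil$.

For the lower bound, let the access sets of the readers be the members of $\sU$ within Hamming distance $N^{2/3}$ of $\sS$. Let those of the non-readers be the members of $\sU$ at Hamming distance more than $N/32$ from $\sS$. This access structure is $N$-uniform. For large $n$, its distance is at least
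\[
\tfrac12\bigl(N/32-N^{2/3}\bigr)\geq n/160 .
\]

The expected Hamming distance between $X_1$ and $\bal(X_1)$ is at most $\sqrt{N/2}$. By Markov's inequality, $\bal(X_1)$ is the access set of a reader with probability $1-o(1)$. Let $h_2$ be the binary entropy function, and note that $h_2(1/64)<0.12$. By \eqref{eq:support}, the number of subsets of $P\cup P'$ within Hamming distance $N/32$ of $\sS$ is at most
\[
2^{7N/4}\cdot2^{2Nh_2(1/64)}\leq2^{1.99N}.
\]
Since $|\sU|\geq2^{2N}/(N+1)^2$, the set $U$ is the access set of a non-reader with probability $1-o(1)$. In particular, both kinds of users exist.

Consider any DSSP for this instance, and put
\[
g_1(X)=H(y_X)/L,\qquad g_2(X)=H(y_X\mid s)/L .
\]
Both functions satisfy the hypotheses of Lemma~\ref{lem:sandwich}, with $c_i=\ell_i/L$ and $C=\SO$. Their difference is $I(s;y_X)/L$, which lies in $[0,1]$. It equals $1$ on the access set of a reader and $0$ on that of a non-reader. Therefore
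\[
1-o(1)\leq\E\,(g_1-g_2)(\bal(X_1))-\E\,(g_1-g_2)(U)\leq2\,\SO\,\bigl(2\sqrt{2/N}+2^{-N/8}\bigr).
\]
The term $o(1)$ does not depend on the protocol. Since $N\sim n/2$, we conclude that $\SO\geq(1-o(1))\sqrt n/8$.
\end{IEEEproof}

\section{DSSPs with Arbitrary Reader Sets}\label{sec:design}

We now fix the access structure in advance and require it to support every reader set. If the access sets form a constant-weight code of linear distance, Theorem~\ref{thm:upper} gives overhead $O(\sqrt n)$ for all reader sets. This bound does not improve when more nodes are available. To benefit from extra nodes, we first construct a protocol on a very large set of virtual nodes, and then emulate these with few real nodes.

Let $\Sigma$ be a vector space over $\F_2$ with $r\geq2$ elements. Each user is identified with a word $a=(a_1,\dots,a_b)$ of a code in $\Sigma^b$ with minimum Hamming distance at least $\Delta$.

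\subsection{DSSP with Virtual Nodes}

There is a virtual node $(t,h)$ for every $t\in[b]$ and every function $h:\Sigma\to\{-1,1\}$. User $a$ sees $(t,h)$ exactly when $h(a_t)=-1$.

\begin{lemma}\label{lem:virtual}
For this access structure, every reader set has a linear DSSP over every finite field in which all virtual nodes have the same size and $\SO\leq10\,b^{3/2}/\Delta$.
\end{lemma}

\begin{IEEEproof}
Let
\[
B_D=\{z\in\Z^\Sigma:\ \|z\|_1\leq D,\ \|z\|_1\equiv D \bmod 2\}.
\]
Take $Q=(B_D)^b$ and $\Omega=(B_{D+1})^b$, and write points as $v=(v^1,\dots,v^b)$. Let
\[
\Omega_{t,h}=\{v\in\Omega:\ip{h}{v^t}=D+1\},\qquad u_a=(\mathbf e_{a_1},\dots,\mathbf e_{a_b}),
\]
where $\mathbf e_x$ is the unit vector of $x\in\Sigma$.

We check \eqref{eq:shift} in each factor. Clearly $B_D+\mathbf e_x\subseteq B_{D+1}$. For $z\in B_{D+1}$, the norm $\|z-\mathbf e_x\|_1$ equals $\|z\|_1-1$ if $z_x\geq1$, and $\|z\|_1+1$ otherwise. Hence $z\notin B_D+\mathbf e_x$ exactly when $\|z\|_1=D+1$ and $z_x\leq0$. This holds exactly when $\ip hz=D+1$ for some $h$ with $h(x)=-1$. So we have a shift system. Moreover, $\ip{u_a}{u_a-u_{a'}}$ is the Hamming distance between $a$ and $a'$, so \eqref{eq:gap} holds.

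Let $D\to\infty$ with $b,r,\Delta$ fixed. The unit $\ell_1$-ball in $\mathbb R^r$ has volume $2^r/r!$, and the parity condition keeps half of the lattice points. Thus $|B_D|\sim2^{r-1}D^r/r!$. Also, $|\Omega_{t,h}|=\binom{D+r}{r-1}|B_{D+1}|^{b-1}$ for all $t$ and $h$. It follows that
\[
\frac1{|Q|}\sum_{t,h}|\Omega_{t,h}|\sim\frac{2br}{D}.
\]
A coordinate of a uniform point of the unit $\ell_1$-ball has density $\frac r2(1-|x|)^{r-1}$ on $[-1,1]$, and so has variance $2/((r+1)(r+2))$. Each height is a sum of $b$ independent coordinates, one from each factor of $Q$. By symmetry all heights have the same variance, and it satisfies
\[
\sigma^2\sim\frac{2bD^2}{(r+1)(r+2)}.
\]
Apply Lemma~\ref{lem:protocol}, over an extension field if necessary. The storage overhead tends to
\[
\frac{2br}{\Delta}\sqrt{\frac{24\,b}{(r+1)(r+2)}}<\frac{10\,b^{3/2}}{\Delta},
\]
so every sufficiently large $D$ works.
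\end{IEEEproof}

\subsection{DSSP with Few Storage Nodes}

The real nodes are the $2br$ triples $(t,c,\varepsilon)$ with $t\in[b]$, $c\in\Sigma$, and $\varepsilon\in\{-1,1\}$. User $a$ sees $(t,c,\varepsilon)$ exactly when $\varepsilon=(-1)^{c\cdot a_t}$, where the dot product is taken in a fixed basis of $\Sigma$.

\begin{lemma}\label{lem:emulate}
For this access structure, every reader set has a linear DSSP over every finite field of odd characteristic with $\SO\leq20\,b^{3/2}/\Delta$.
\end{lemma}

\begin{IEEEproof}
Split the secret into $r$ pieces, indexed by $x\in\Sigma$, and encode the pieces independently by Lemma~\ref{lem:virtual}. Fix $t\in[b]$. Let $Y_{h,x}\in\F_q^\ell$ be the content of the virtual node $(t,h)$ for piece $x$.

Let $h^x$ denote the translate $h^x(x')=h(x+x')$. For each $h$, define $\alpha_h,\beta_h:\Sigma\to\F_q^\ell$ by
\[
\alpha_h(x)=Y_{h^x,x},\qquad
\beta_h(x)=\begin{cases}0&\text{if }h(x)=-1,\\ \text{a fresh uniform vector}&\text{if }h(x)=1.\end{cases}
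\]
Write $\hat\alpha(c)=\sum_x(-1)^{c\cdot x}\alpha(x)$ for the Walsh transform, which is invertible in odd characteristic. Node $(t,c,\varepsilon)$ stores $\hat\alpha_h(c)+\varepsilon\hat\beta_h(c)$ for all $h$.

User $a$ sees $\hat\alpha_h(c)+(-1)^{c\cdot a_t}\hat\beta_h(c)$ for all $h$ and $c$. This is the Walsh transform of
\[
\gamma_h(x)=\alpha_h(x)+\beta_h(x+a_t).
\]
If $h^x(a_t)=-1$, then $\gamma_h(x)=Y_{h^x,x}$. Otherwise $\gamma_h(x)$ is masked by a uniform vector that occurs in no other entry. The map $(h,x)\mapsto(h^x,x)$ is a bijection. Hence the user obtains exactly the vectors $Y_{h,x}$ with $h(a_t)=-1$, together with independent uniform vectors.

Do this for every $t$, with independent masks. Each user's view is then equivalent to its virtual view together with independent noise, so correctness and secrecy are preserved. For each $t$, the virtual nodes hold $r2^r\ell$ symbols and the real nodes hold $2r2^r\ell$ symbols. The overhead is therefore doubled.
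\end{IEEEproof}

Combining the two constructions gives the following theorem.

\begin{theorem}\label{thm:design}
For every $0<\rho<1$ there is a constant $C_\rho$ with the following property. Let $2\leq m\leq\min\{2^{\rho n},\binom n{\lfloor n/2\rfloor}\}$, and let $k$ be the least integer with $\binom nk\geq m$. There is an access structure with $n$ nodes and $m$ users for which every reader set has a linear DSSP with
\[
\SO\leq C_\rho\sqrt k ,
\]
over every finite field of odd characteristic and for a secret length that does not depend on the reader set. If $n\geq2^{14}k$, the bound can be taken to be $80\sqrt k$.
\end{theorem}

\begin{IEEEproof}
Suppose first that $n\geq2^{14}k$. Let $b=4k$, and let $r$ be the largest power of two with $2br\leq n$. Then $r>n/(16k)$. At most $2^br^{b/2}$ words of $\Sigma^b$ lie at distance less than $b/2$ from a given word. So a greedy choice yields a code of distance at least $b/2$ and of size at least
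\[
(r/4)^{2k}\geq\Bigl(\frac n{64k}\Bigr)^{2k}\geq\Bigl(\frac{4n}k\Bigr)^k\geq\binom nk\geq m .
\]
Apply Lemma~\ref{lem:emulate} to $m$ of its words, and leave the remaining nodes empty. This gives $\SO\leq40\sqrt b=80\sqrt k$.

Now suppose that $n<2^{14}k$. Fix $0<\delta<1/4$ with $h_2(2\delta)<1-\rho$. Given a set $A$ of size $\lfloor n/2\rfloor$, at most $2^{h_2(2\delta)n}$ sets $A'$ of that size satisfy $|A\setminus A'|<\delta n$. So a greedy choice yields at least $2^{(1-h_2(2\delta))n}/(n+1)$ sets of this size with $|A\setminus A'|\geq\delta n$ for all distinct $A,A'$. This number exceeds $2^{\rho n}$ once $n\geq n_0(\rho)$. Theorem~\ref{thm:upper} then gives, for every reader set,
\[
\SO\leq\sqrt{3n}/\delta\leq128\sqrt{3k}/\delta .
\]
For $n<n_0(\rho)$, take any $m$ sets of size $\lfloor n/2\rfloor$. Theorem~\ref{thm:upper} with $\Delta=1$ bounds the overhead by a constant that depends only on $\rho$.
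\end{IEEEproof}

\noindent{\bf Remark 1.} With $n=\lceil2\log_2m\rceil$ nodes, Theorem~\ref{thm:design} gives overhead $O(\sqrt{\log m})$. If $n\geq m^\epsilon$ for a fixed $\epsilon>0$, then $k\leq1+1/\epsilon$ for large $n$, and the overhead is at most $80\sqrt{1+1/\epsilon}$. Since $\SO\geq1$ always holds, this is optimal up to a constant factor.

\section{Conclusion and Future Work}

We studied distributed secret sharing in which a secret has an arbitrary set of readers. For uniform access structures at distance $\delta n$, with $\delta\leq1/160$ fixed, the worst-case optimal storage overhead is $\Theta(\sqrt n)$. When the access structure can be designed and $m\leq2^{\rho n}$, all reader sets can be supported with overhead $O(\sqrt k)$, which is constant for polynomially many users.

Three questions remain open. First, our lower bound uses an instance in which readers are far from non-readers but may be close to each other. It does not apply when all access sets are pairwise far apart, so it does not exclude a design with $O(\log m)$ nodes and constant overhead. Second, we have not determined the worst-case overhead at sublinear distance. Third, our protocols need very long secrets, and we do not know how short the secret can be at the same overhead.

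\section*{Appendix A}

The following estimate was used in Lemma~\ref{lem:rank}.

\begin{lemma}\label{lem:window}
Let $Z$ be an integer-valued random variable with finite support and variance at most $\sigma^2$, and let $\Delta$ be a positive integer. Some set of $\Delta$ consecutive integers has probability at least $\Delta/\sqrt{12\sigma^2+\Delta^2}$.
\end{lemma}

\begin{IEEEproof}
Let $p$ be the largest probability of such a set, and put $a=\Delta/p$. Let $W$ be the sum of $Z$ and an independent uniform variable on $[0,\Delta)$. The density of $W$ at $x$ is $\Pr(x-\Delta<Z\leq x)/\Delta$, which is at most $1/a$. Hence $\Pr(|W-\E W|>x)\geq1-2x/a$ for all $x\geq0$, and
\[
\sigma^2+\frac{\Delta^2}{12}\geq\mathrm{Var}\,W\geq\int_0^{a/2}2x\Bigl(1-\frac{2x}a\Bigr)dx=\frac{a^2}{12}.
\]
Substituting $a=\Delta/p$ gives the claim.
\end{IEEEproof}

\section*{Appendix B}

We show that the conclusion of Theorem~\ref{thm:design} fails when the number of users is close to its maximum.

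\begin{lemma}\label{lem:dense}
Let $t$ be a positive integer with $m\binom{\lceil n/2\rceil}{t}>2^{n+1}$. Every access structure with $n$ nodes and $m$ users has a reader set for which all DSSPs satisfy $\SO>n/(4t)$.
\end{lemma}

\begin{IEEEproof}
Since $\binom{\lceil n/2\rceil}{t}\leq2^{\lceil n/2\rceil-1}$, we have $m>2^{\lfloor n/2\rfloor+2}\geq2n$. We select disjoint pairs of users, one pair at a time. The symmetric difference of the two access sets in a pair will have size at most $2t$, and these differences will be pairwise disjoint.

Let $Z$ be the union of the differences selected so far, and suppose that $|Z|\leq n/2$. Each difference is nonempty, so at most $n$ users have been used and at least $m/2$ remain. For each remaining user, form all sets obtained from its access set by changing the membership of exactly $t$ nodes outside $Z$. This produces more than $2^n$ sets, counted with multiplicity. Hence two different users produce the same set. Their access sets agree on $Z$ and differ in at most $2t$ nodes, so they can form the next pair.

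The selection continues until $|Z|>n/2$, and so it yields more than $n/(4t)$ pairs. Let $R$ consist of one user from each pair. Summing \eqref{eq:cut} over the pairs, whose differences are disjoint, proves the lemma.
\end{IEEEproof}

If $m\geq2^n/n^c$ for a fixed $c>0$, then $t=\lfloor c\rfloor+1$ satisfies the hypothesis for large $n$. Some reader set then requires overhead $\Omega(n)$.

\begin{thebibliography}{99}

\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, no.~11, pp. 612--613, 1979.

\bibitem{blakley} G.~R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conference}, vol.~48, 1979, pp. 313--317.

\bibitem{SM} M.~Soleymani and H.~Mahdavifar, ``Distributed multi-user secret sharing,'' arXiv:1801.04384.

\bibitem{KMM} A.~Khalesi, M.~Mirmohseni, and M.~A. Maddah-Ali, ``The capacity region of distributed multi-user secret sharing,'' arXiv:2103.01568.

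\bibitem{WLK} J.~Wu, N.~Liu, and W.~Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920.

\bibitem{ISN} M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987, pp. 99--102.

\bibitem{CAKL} R.~Chigullapally, H.~Athi, N.~Karamchandani, and V.~Lalitha, ``On distributed multi-user secret sharing with multiple secrets per user,'' arXiv:2312.15763.

\bibitem{LS} Z.~Li and H.~Sun, ``On extremal rates of secure storage over graphs,'' arXiv:2204.06511.

\bibitem{AA} B.~Applebaum and B.~Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Theory of Cryptography Conference}, 2018.

\bibitem{ABFNP} B.~Applebaum, A.~Beimel, O.~Farr\`as, O.~Nir, and N.~Peter, ``Secret-sharing schemes for general and uniform access structures,'' in \emph{Advances in Cryptology -- EUROCRYPT}, 2019.

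\bibitem{BFLN} A.~Beimel, O.~Farr\`as, O.~Lasri, and O.~Nir, ``Secret-sharing schemes for high slices,'' in \emph{Theory of Cryptography Conference}, 2024.

\bibitem{Cs} L.~Csirmaz, ``The size of a share must be large,'' \emph{Journal of Cryptology}, vol.~10, no.~4, pp. 223--231, 1997.

\bibitem{Wi} C.~Williamson, ``Secret sharing at the Shannon ceiling,'' arXiv:2608.17047.

\bibitem{BC} R.-O. Buchweitz and Q.~Chen, ``Hilbert--Kunz functions of cubic curves and surfaces,'' \emph{Journal of Algebra}, vol.~197, pp. 246--267, 1997.

\bibitem{JSC} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Transactions on Information Theory}, vol.~51, no.~6, pp. 1973--1982, 2005.

\bibitem{Wy} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Transactions on Information Theory}, vol.~21, no.~2, pp. 163--179, 1975.

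\bibitem{Po} A.~Potechin, ``A note on amortized branching program complexity,'' in \emph{Computational Complexity Conference}, 2017.

\end{thebibliography}

\end{document}
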